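# Exact breakdown points of trimmed likelihood estimators in generalized linear models

Claude

*Autonomous unpublished manuscript*

## Summary

The $d$-fullness bound of Müller and Neykov (2003) for the breakdown point of trimmed likelihood (TL) estimators is replaced by a pair of lower and upper bounds. For generalized linear models with fixed design and regular tails, both bounds hold at every sample and are computed from the design and the tail slopes of the log-likelihood. They coincide unless a tie occurs. The exact value can be twice the best $d$-fullness bound. It can also be far smaller, because the extension of that bound to TL estimators fails for unbounded likelihoods. For exponential regression with an intercept and at least one covariate, the highest breakdown point of the TL estimator over all designs and trimming factors is exactly $3/10$ when the sample size is a multiple of 10 and at least 30. For designs in general position, exact values are also derived for binary data, for binomial and Poisson data without boundary responses, and for gamma regression with unknown shape.

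*Key words:* Breakdown point, $d$-fullness, trimmed likelihood estimator, gamma regression, logistic regression, log-linear model, halfspace depth, optimal design

*AMS subject classification:* Primary 62J12, secondary 62F35, 62K05

*Running title:* Exact breakdown points of TL estimators

## 1 Introduction

Consider independent observations $Y_1,\dots,Y_N$ with values in $\mathcal Y$, where $Y_n$ has density $f_n(\cdot,\theta)$. Call $l_n(z,\theta):=-\log f_n(z,\theta)$ the loss of the response $z$. For a sample $y$, let $l_{(1)}(y,\theta)\le\dots\le l_{(N)}(y,\theta)$ be the ordered values of $l_n(y_n,\theta)$. The weighted trimmed likelihood estimator $WTL_h$ minimizes

$$s(y,\theta):=\sum_{n=1}^h w_n\,l_{(n)}(y,\theta),\qquad w_n\ge0,\quad w_h>0. \tag{1}$$

Unit weights give the estimator $TL_h$. We write $\bar w:=\sum_n w_n$ and $r:=\min\{n;\ w_n>0\}$.

Vandev (1993) and Vandev and Neykov (1998) bounded the breakdown points of these estimators by means of $d$-fullness. The main theorem of Müller and Neykov (2003) concerns any criterion lying between two positive multiples of $l_{(h)}$. If the losses are $d$-full, it gives a breakdown point of at least

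$$\frac1N\min\{N-h+1,\ h-d+1\}. \tag{2}$$

They apply this to all estimators $WTL_h$. In generalized linear models with design $X=(x_1,\dots,x_N)^\top\in\mathbb R^{N\times p}$, they obtain $d=\mathcal N(X)+1$, where

$$\mathcal N(X):=\max_{u\ne0}\operatorname{card}\{n;\ x_n^\top u=0\}$$

is the quantity of Müller (1995). For logistic and log-linear models they show that (2) is attained at a least favourable sample.

Later, Dimova and Neykov (2004) weakened the fullness condition and Müller and Schäfer (2010) treated nonlinear models. Müller (2013) combined fullness with the equivariance bounds of Davies and Gather (2005) in multivariate regression. Müller et al. (2015) derived influence functions of TL estimators for lifetime regression, and Awasthi et al. (2022) gave error rates for small contamination. We know of no exact breakdown theory for TL estimators in general fixed-design models without equivariance.

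The bound (2) treats a replaced observation as if it could be fitted at no cost anywhere in the parameter space. This is too pessimistic when the densities flatten out at infinity. It is too optimistic when they become arbitrarily peaked, since a large negative loss of one outlier can then pay for a poor fit of many regular observations. In that case (1) is not comparable with $l_{(h)}$. Theorem 2 of Müller and Neykov, which in their manuscript of March 2001 has no sign condition, is then false. For exponential regression at the points $1,\dots,100$ with $h=51$ it gives $50/100$, whereas the true value is $13/100$.

In this paper we keep track of the smallest loss that a replaced observation can have at each parameter. In generalized linear models we then compare growth rates along rays. The latter idea comes from the theory of $L_1$ and M-estimators (He et al. 1990, Ellis and Morgenthaler 1992, Mizera and Müller 1999), where the rates are nonnegative. Here they are trimmed and can have either sign.

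Section 2 gives a general two-sided criterion which contains the main theorem of Müller and Neykov. Our main result, Theorem 2 in Section 3, evaluates it in generalized linear models. Section 4 treats logistic and log-linear models, and Section 5 treats gamma regression with known shape at least one. The constant $3/10$ is derived in Section 6, and Section 7 concerns an unknown shape. Only responses are contaminated. When a tie occurs in Theorem 2 and is not resolved in the later sections, we obtain an interval rather than an exact value.

## 2 Lower and upper bounds in general models

Let $\Theta$ be a topological space. By a compact set we always mean a compact subset of the interior of $\Theta$. The losses are real valued and continuous in $\theta$. Let $s$ be any real criterion that is lower semicontinuous in $\theta$, and let $S(y)$ be the set of minimizers of $s(y,\cdot)$. The samples differing from $y$ in at most $M$ entries form the set $\mathcal Y_M(y)$.

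**Definition 1.** *$S$ resists $M$ replacements at $y$ if there is a compact set $K$ with $\emptyset\ne S(\bar y)\subset K$ for all $\bar y\in\mathcal Y_M(y)$. The smallest $M\ge0$ that is not resisted is denoted by $M^*$, with $\min\emptyset:=\infty$. The breakdown point is $\epsilon^*:=M^*/N$.*

As in Müller and Neykov (2003), a function is *sub-compact* if each of its lower level sets lies in a compact set. The losses are *$d$-full* if the maximum of any $d$ of the functions $l_n(y_n,\cdot)$ is sub-compact. Set

$$s_M(\theta):=\inf_{\bar y\in\mathcal Y_M(y)}s(\bar y,\theta),\qquad V_M:=\sup_{\bar y\in\mathcal Y_M(y)}\ \inf_\theta s(\bar y,\theta).$$

**Theorem 1.** *(a) If $\{s_M\le C\}$ lies in a compact set for some real $C>V_M$, then $M^*>M$.*

*(b) If $\inf_Ks_M>\inf_\Theta s_M$ for every compact set $K$, then $M^*\le M$.*

**Proof.** (a) For $\bar y\in\mathcal Y_M(y)$, the set $\{s(\bar y,\cdot)\le C\}$ is nonempty, closed and contained in $\{s_M\le C\}$. Hence the minimum is attained, and all minimizers lie in one compact set.

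(b) Given $K$, there are $\theta$ and $\bar y\in\mathcal Y_M(y)$ with $s(\bar y,\theta)<\inf_Ks_M\le\inf_Ks(\bar y,\cdot)$. Thus $S(\bar y)\cap K=\emptyset$. ■

The use of one finite level in (a) is in the spirit of Dimova and Neykov (2004). Replacing $M$ values moves an order statistic by at most $M$ ranks. Hence, for $\bar y\in\mathcal Y_M(y)$,

$$l_{(n-M)}(y,\theta)\le l_{(n)}(\bar y,\theta)\le l_{(n+M)}(y,\theta), \tag{3}$$

each inequality holding when its indices lie between $1$ and $N$. In particular, $WTL_h$ has $V_M<\infty$ for $M\le N-h$.

Part (a) of the next corollary is the theorem of Müller and Neykov. Parts (b) and (c) are valid forms of its application to (1).

**Corollary 1.** *Let the losses be $d$-full.*

*(a) If $\alpha\,l_{(h)}\le s\le\alpha'\,l_{(h)}$ with $\alpha,\alpha'>0$, then $\epsilon^*$ is at least (2).*

*(b) The same bound holds for $WTL_h$ if $l_n(z,\theta)$ is bounded below uniformly in $z$ and $\theta$.*

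*(c) If only the $N$ functions $l_n(y_n,\cdot)$ are bounded below, then $WTL_h$ has $M^*\ge\min\{r,\ N-h+1,\ h-d+1\}$.*

**Proof.** Let $M\le\min\{N-h,h-d\}$, and in (c) also $M<r$. By (3) we have $V_M<\infty$ and $s_M\ge c_1l_{(d)}(y,\cdot)-c_2$ for constants $c_1>0$ and $c_2$. In (c) this uses $l_{(n)}(\bar y,\cdot)\ge l_{(1)}(y,\cdot)$ for $n\ge r$. A lower level set of $l_{(d)}(y,\cdot)$ is a finite union of lower level sets of maxima of $d$ losses. So $s_M$ is sub-compact and Theorem 1(a) applies. ■

Example 2 will show that $r$ cannot be omitted in (c). The term $N-h+1$ is an upper bound under the following condition, whatever the weights.

**Lemma 1.** *Suppose there are responses $z_k$, an index $j$, and a map $\tau:\Theta\to\Theta$ taking compact sets to compact sets, such that*

$$l_n(z_k,\theta)\to\infty\ \text{ for all } n,\qquad l_j(z_k,\theta)-l_j(z_k,\tau\theta)\to\infty,$$

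*uniformly on compact sets. Then $WTL_h$ has $M^*\le N-h+1$.*

**Proof.** Let $K$ be compact and $K':=K\cup\tau K$. Keep $h-1$ observations other than the $j$th, and let $c$ bound their absolute losses on $K'$. Replace $y_j$ by a $z_k$ with $l_j(z_k,\cdot)>c$ on $K'$ and

$$w_h\,[\,l_j(z_k,\theta)-l_j(z_k,\tau\theta)\,]>2c\bar w\quad\text{for }\theta\in K.$$

Replace the other $N-h$ observations by a $z_{k'}$ whose losses on $K'$ exceed $\max_{K'}l_j(z_k,\cdot)$. On $K'$ the criterion then differs from $w_hl_j(z_k,\cdot)$ by at most $c\bar w$. Hence $s(\bar y,\tau\theta)<s(\bar y,\theta)$ for all $\theta\in K$, and $K$ contains no minimizer. ■

## 3 Application to generalized linear models without dispersion parameter

Let $l_n(z,\beta)=\gamma_z(x_n^\top\beta)$ with $\beta\in\mathbb R^p$ and $X\ne0$. The smallest loss available at the linear predictor $\eta$ is

$$m(\eta):=\inf_{z\in\mathcal Y}\gamma_z(\eta).$$

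We use three conditions.

**(A1)** Every $\gamma_z$ is continuous, and $m$ is bounded below on bounded sets.

**(A2)** The following tail slopes exist:
$$a_\pm(z):=\lim_{R\to\infty}\frac{\gamma_z(\pm R)}R\in[0,\infty],\qquad b_\pm:=\lim_{R\to\infty}\frac{m(\pm R)}R\in\mathbb R.$$

**(A3)** For some sequence $z_k$, both $\gamma_{z_k}(\eta)$ and $\gamma_{z_k}(\eta)-\gamma_{z_k}(\eta+1)$ tend to $\infty$ uniformly on bounded sets.

Fix a set $I$ of replaced indices and a direction $u\in\mathbb R^p$. Put $v_n(I,u):=0$ if $x_n^\top u=0$. Otherwise, with $\pm$ the sign of $x_n^\top u$, put

$$v_n(I,u):=\begin{cases}b_\pm\,|x_n^\top u|,&n\in I,\\ a_\pm(y_n)\,|x_n^\top u|,&n\notin I.\end{cases}$$

For $v\in(-\infty,\infty]^N$ let $W(v):=\sum_{n\le h}w_nv_{(n)}$, with $W(v):=\infty$ if $v_{(h)}=\infty$. The function $W$ is nondecreasing, continuous and positively homogeneous. Finally set $\Psi(I,u):=W(v(I,u))$ and

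$$\kappa_0:=\min\{|I|;\ \Psi(I,u)\le0\text{ for some }u\ne0\},$$

$$\kappa_1:=\min\{|I|;\ \Psi(I,u)<0\text{ for some }u\}.$$

**Theorem 2.** *Assume (A1) and (A2). For every design, every sample and every estimator $WTL_h$, the following holds.*

*(a) We have*
$$\min\{N-h+1,\ \kappa_0\}\ \le\ M^*\ \le\ \kappa_1 .$$
*If $\mathcal Y$ is finite, then $M^*\ge\kappa_0$.*

*(b) Under (A3) we also have $M^*\le N-h+1$. In that case, if $\kappa_0=\kappa_1$ or $\kappa_0>N-h$, then*
$$\epsilon^*=\frac1N\min\{N-h+1,\ \kappa_0\}.$$

*(c) Let $h>\mathcal N(X)$, $b_\pm\ne0$ and $a_\pm(y_n)>0$ for all $n$. For given $w_2,\dots,w_h$, we have $\kappa_0=\kappa_1$ for all but at most $N$ values of $w_1>0$.*

**Proof.** (a) Let $L^I_n(\beta)$ be $m(x_n^\top\beta)$ for $n\in I$ and $\gamma_{y_n}(x_n^\top\beta)$ for $n\notin I$. The replaced responses can be chosen separately, and $W$ is monotone and continuous. Therefore

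$$s_M(\beta)=\min_{|I|\le M}W(L^I(\beta)).$$

Let $M<\kappa_0$ and suppose that $s_M$ is not sub-compact. Passing to a subsequence, we find a fixed $I$ with $|I|\le M$ and points $\beta_k=R_ku_k$ at which $W(L^I(\beta_k))$ is bounded above, where $R_k\to\infty$, $\|u_k\|=1$ and $u_k\to u$.

If $x_n^\top u\ne0$, then (A2) gives $L_n^I(\beta_k)/R_k\to v_n(I,u)$. By (A1) and (A2) there is a constant $c$ with $m(\eta)\ge-c(1+|\eta|)$. So if $x_n^\top u=0$, then

$$\liminf_k\frac{L^I_n(\beta_k)}{R_k}\ \ge\ -c\lim_k\Big(\frac1{R_k}+|x_n^\top u_k|\Big)=0=v_n(I,u).$$

It follows that $\Psi(I,u)\le\liminf_kW(L^I(\beta_k))/R_k\le0$, which contradicts $M<\kappa_0$. Thus $s_M$ is sub-compact. Moreover $V_M<\infty$ if $M\le N-h$ or if $\mathcal Y$ is finite. Theorem 1(a) gives both lower bounds.

Now let $M=|I|=\kappa_1<\infty$ and $\Psi(I,u)<0$. As $R\to\infty$, we have $W(L^I(Ru))/R\to\Psi(I,u)$, so $\inf s_M=-\infty$. By (A1), $s_M$ is bounded below on compact sets. Theorem 1(b) gives $M^*\le\kappa_1$.

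(b) Apply Lemma 1 with an index $j$ such that $x_j\neq0$ and with $\tau\beta:=\beta+x_j/\|x_j\|^2$.

(c) Let $\Psi(I,u)\le0$ with $u\ne0$. Here $v_n=0$ only if $x_n^\top u=0$, so fewer than $h$ of the $v_n$ vanish. This forces $v_{(1)}<0$, and any increase of $w_1$ makes $\Psi(I,u)$ negative. Hence

$$\kappa_1(w_1')\le\kappa_0(w_1)\le\kappa_1(w_1)\quad\text{for } w_1'>w_1.$$

So $\kappa_1$ is nonincreasing and drops immediately after each $w_1$ with $\kappa_0<\kappa_1$. Its values lie in $\{1,\dots,N,\infty\}$, which allows at most $N$ drops. ■

If $a_\pm(y_n)>0$ and $b_\pm\ge0$, then $\Psi(I,u)\le0$ requires $h$ vanishing coordinates. Hence $\kappa_0\ge h-\mathcal N(X)$, and the bound of Müller and Neykov is recovered. The gain can be large.

**Example 1 (Differences of counts).** Let $Y$ be the difference of independent Poisson variables with means $e^\eta$ and $e^{-\eta}$. This Skellam family is a linear exponential family with

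$$\gamma_z(\eta)=-z\eta+2\cosh\eta+c(z),\qquad c(z)\ge\log|z|!-1 .$$

Hence $a_\pm=\infty$, and (A3) holds with $z_k=k$. The largest probability of $Y$ has exact order $e^{-|\eta|/2}$. Indeed, it is at most the largest probability of either Poisson variable, and Chebyshev's inequality gives the matching lower bound. Thus $b_\pm=1/2$, and $\kappa_0=\infty$ for $h>\mathcal N(X)$. At every sample,

$$\epsilon^*=\frac{N-h+1}N\qquad\text{for all }h>\mathcal N(X).$$

For $h=\mathcal N(X)+1$ this is $(N-\mathcal N(X))/N$, while the maximum of (2) over $h$ is $\lfloor(N-\mathcal N(X)+1)/2\rfloor/N$. Values above $1/2$ are possible because the model is not regression equivariant. They express boundedness of the estimator, not small bias.

## 4 Logistic regression and log-linear models

In the log-linear model, $\gamma_z(\eta)=-z\eta+e^\eta+\log z!$. Here $a_+=\infty$, $a_-(z)=z$, $b_+=1/2$ and $b_-=0$, and (A3) holds with $z_k=k$.

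In logistic regression, $a_+$ is the number of failures, $a_-$ is the number of successes, and $b_\pm=0$. If the number of trials may also be replaced, as in Müller and Neykov (2003), then (A3) holds with $k$ successes in $k$ trials.

Let $Z(u)$ be the number of indices with $v_n(\emptyset,u)=0$. All slopes are nonnegative, so

$$\kappa_0=\min_{u\ne0}\,(h-Z(u))^+ . \tag{4}$$

In the log-linear model this minimum runs only over those $u$ for which at least $h$ indices satisfy $x_n^\top u\le0$.

Call a response a *boundary response* if it is a zero count, or if it has no successes or no failures. Müller and Neykov excluded such responses, while Theorem 2 with (4) covers them. For binary data, $N-\max_{u\ne0}Z(u)$ is the overlap of Christmann and Rousseeuw (2001). Čížek (2008) discusses how overlap limits trimming.

In these models $\kappa_1=\infty$, so the upper bound needs a finer argument. We give it for designs in *general position*, meaning that $N\geq p$ and any $p$ rows of $X$ are linearly independent. Part (a) shows that the least favourable value of Müller and Neykov is then the value at every sample they consider.

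**Theorem 3.** *Let the design be in general position and consider any $WTL_h$ with $h\ge p$.*

*(a) In the log-linear model, and in logistic regression with replaceable numbers of trials, every sample without boundary responses has*
$$M^*=\min\{N-h+1,\ h-p+1\}.$$

*(b) In logistic regression with $\mathcal Y=\{0,1\}$, every sample has $M^*=(h-\max_{u\ne0}Z(u))^+$.*

**Proof.** (a) We have $Z(u)\le p-1$. By Theorem 2 it remains to show that $M:=h-p+1$ replacements are not resisted when $M\le N-h$.

Put $\gamma_n^*:=\min_\eta\gamma_{y_n}(\eta)>0$, and let $J$ index the $p-1$ smallest of these numbers. By general position, some $\beta_0$ attains $\gamma_n^*$ for all $n\in J$ simultaneously. Take $u\ne0$ orthogonal to the $x_n$ with $n\in J$. The other $N-p+1\ge2M$ rows have $x_n^\top u\ne0$. After a change of sign, at least $M$ of them have $x_n^\top u<0$. Replace $M$ such responses by zero counts or zero successes.

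All losses are positive and $l_{(M+i)}(\bar y,\beta)\ge\gamma^*_{(i)}$. Therefore

$$s(\bar y,\beta)\ \ge\ s^*+\sum_{n\le M}w_nl_{(n)}(\bar y,\beta),\qquad s^*:=\sum_{i=1}^{p-1}w_{M+i}\gamma^*_{(i)} .$$

Along $\beta_0+Ru$ the replaced losses tend to $0$ and those in $J$ stay at $\gamma_n^*$. So the criterion tends to $s^*$. If $r\le M$, this infimum is not attained. If $r>M$, it is attained for all large $R$. In both cases the estimator breaks down.

(b) The lower bound follows from Theorem 2(a) and (4). Let $u$ maximize $Z$. The rows orthogonal to $u$ are linearly independent. We can therefore perturb $u$ to a vector $u'$ such that no $x_n^\top u'$ vanishes and $(2y_n-1)x_n^\top u'>0$ for $Z(u)$ indices. After $M:=(h-Z(u))^+$ replacements this inequality holds for at least $h$ indices. Hence $\inf s_M=0$. On compact sets $s_M$ is bounded away from $0$, so Theorem 1(b) applies. ■

## 5 Gamma regression

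Let $Y_n$ be gamma distributed with mean $\exp(x_n^\top\beta)$ and shape $\nu$. Then

$$\gamma_z(\eta)=\log z+\nu D(\log z-\eta)+G(\nu), \tag{5}$$

where $D(t):=e^t-1-t$ and $G(\nu):=\nu-\nu\log\nu+\log\Gamma(\nu)$. In this section $\nu\ge1$ is known. The case $\nu=1$ is exponential regression.

Every $\gamma_z$ is sub-compact, so the losses are $(\mathcal N(X)+1)$-full by Theorem 3 of Müller and Neykov (2003). We have $a_+=\nu$ and $a_-=\infty$, and (A3) holds with $z_k=k$. From $\gamma_{ze^\eta}(\eta)=\eta+\gamma_z(0)$ we get $m(\eta)=\eta+m(0)$, and $m(0)$ is finite because $\nu\ge1$. Thus $b_+=1$ and $b_-=-1$, that is,

$$v_n(I,u)=\begin{cases}x_n^\top u,&n\in I,\\ \nu\,x_n^\top u,&n\notin I,\ x_n^\top u\ge0,\\ \infty,&n\notin I,\ x_n^\top u<0.\end{cases}$$

These slopes do not depend on the sample. From now on let $x_n=(1,t_n^\top)^\top$ with $t_n\in\mathbb R^{p-1}$ and $p\ge2$.

**Example 2 (Leverage points).** Let $p=2$, with $t_n=-L-n$ for $n\le r$ and $t_n=n$ for $n>r$. The losses are $2$-full. For $I=\{1,\dots,r\}$ and $u=(0,1)^\top$ we have $\Psi(I,u)\le-w_rL+\bar w\nu N$, which is negative for large $L$. Hence $M^*\le r$. In particular, a single outlier breaks $TL_h$ down for every $h$.

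For $TL_h$, Theorem 2 takes a geometric form. Given $I\subset H\subset\{1,\dots,N\}$ with $|H|=h$, let $P(H,I)$ be the convex hull of the $t_n$ with $n\in H\setminus I$, and let

$$\bar t(H,I):=\frac{\sum_{n\in I}t_n+\nu\sum_{n\in H\setminus I}t_n}{|I|+\nu|H\setminus I|}.$$

**Theorem 4.** *Consider $TL_h$ in gamma regression with intercept and known $\nu\ge1$.*

*(a) $\kappa_1$ is the least $|I|$ such that $\bar t(H,I)\notin P(H,I)$ for some $H\supset I$. The same holds for $\kappa_0$ with the interior of $P(H,I)$. For $\nu=1$, with $\bar t_H$ the mean of the $t_n$ over $H$,*

$$\kappa_1=\min_{|H|=h}\ \min_{e\ne0}\ \operatorname{card}\{n\in H;\ e^\top(t_n-\bar t_H)\le0\}.$$

*(b) If $h\ge p$, then for Lebesgue almost all $(t_1,\dots,t_N)$ we have $M^*=\min\{N-h+1,\kappa_1\}$ at every sample.*

*(c) If $\nu>1$ and $\mathcal N(X)<h<N$, then $\kappa_1\le\kappa_0+1$ for every design.*

The inner minimum in (a) is the halfspace depth (Tukey 1975) of the centroid of $H$ among the points of $H$.

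**Proof.** (a) We have $\Psi(I,u)=\min_{|H|=h}\sum_{n\in H}v_n(I,u)$, and elements of $I$ outside a minimizing $H$ can be discarded. Identify $u$ with the affine function $\lambda(t):=(1,t^\top)u$. The sum over $H$ is finite if and only if $\lambda\ge0$ on $P:=P(H,I)$. It is then a positive multiple of $\lambda(\bar t)$, where $\bar t:=\bar t(H,I)$.

By the separation theorems, such a $\lambda$ with $\lambda(\bar t)<0$ exists if and only if $\bar t\notin P$. A nonzero one with $\lambda(\bar t)\le0$ exists if and only if $\bar t\notin\operatorname{int}P$. For $\nu=1$, the relation $\bar t_H\notin P$ means that for some $e\neq0$ we have $e^\top(t_n-\bar t_H)>0$ for all $n\in H\setminus I$. This gives the formula.

(b) If $\kappa_0<\kappa_1$, then some $\bar t(H,I)$ lies on the boundary of $P(H,I)$. By Carathéodory's theorem, applied in a supporting hyperplane, it is a convex combination of points $t_j$, $j\in J\subset H$, with $|J|\le p-1$. Choose $n\in H\setminus J$. Given the other design points, $t_n$ is confined to an affine subspace of dimension at most $p-2$. By Fubini's theorem the finitely many choices of $H$, $I$, $J$ give a null set. Now use Theorem 2(b).

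(c) Let $H$, $I$, $\lambda$ realize $\kappa_0$. We may assume that the sum over $H$ is zero. If $\lambda(t_n)>0$ for some $n\in H\setminus I$, then moving $n$ into $I$ makes the sum negative.

Otherwise $\lambda$ vanishes on $H\setminus I$. Since $h>\mathcal N(X)$, it takes a positive and a negative value on $I$. Exchanging a suitable one of these two indices for an index outside $H$ makes the sum nonzero. Then $\lambda$ or $-\lambda$ gives a negative sum. ■

## 6 Optimal designs for exponential regression

Let $\nu=1$, $p=2$ and $t_1\le\dots\le t_N$, with gaps $g_i:=t_{i+1}-t_i$. For $0\le M<h$, put $q:=h-M$. For $M\le j\le N-q$, define

$$F(j):=\sum_{n=j+1}^{j+q}(t_n-t_{j+1})-\sum_{n=1}^M(t_{j+1}-t_n)=\sum_{i>j}(j+q-i)^+g_i-\sum_{i\le j}\min\{i,M\}\,g_i .$$

Let $\tilde F$ be the same function for the reflected design, whose gaps are $g_{N-i}$.

**Lemma 2.** *For $TL_h$ we have $\kappa_1\le M$ if and only if some $F(j)$ or $\tilde F(j)$ is negative. We have $\kappa_0\le M$ if and only if one of them is nonpositive.*

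**Proof.** $F(j)$ is the sum of the $v_n$ over $H=I\cup\{j+1,\dots,j+q\}$ for $I=\{1,\dots,M\}$ and $\lambda(t)=t-t_{j+1}$. This proves sufficiency.

Conversely, let $H=\{n_1<\dots<n_h\}$, $|I|\le M$ and $\lambda\ne0$ give a nonpositive sum. Then $\lambda\ge0$ at $q$ or more points of $H$, so $\lambda$ is not constant. After reflecting and rescaling we have $\lambda(t)=t-t_0$ with $t_0\le t_{n_{M+1}}$. Put $j:=n_{M+1}-1$, so that $M\le j\le N-q$. We have $n_i\ge i$ for $i\le M$ and $n_{M+i}\ge j+i$ for $1\le i\le q$. Hence $\sum_{n\in H}\lambda(t_n)\ge F(j)$. ■

**Example 3 (Equidistant design).** For $t_n=n$, the smallest $F(j)$ is $F(N-q)=\binom h2-MN$. If $N$ does not divide $\binom h2$, then at every sample

$$M^*=\min\Big\{N-h+1,\ \Big\lceil\frac{h(h-1)}{2N}\Big\rceil\Big\}.$$

For $N=100$ and $h=51$ this is $13$. With the best $h$, the breakdown point tends to $2-\sqrt3\approx0.268$ as $N\to\infty$.

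No design does much better.

**Theorem 5.** *Consider $TL_h$ in exponential regression with intercept, $p\ge2$ and $N\ge27$. For every design, every $h$ and every sample,*

$$M^*\le\lceil3N/10\rceil .$$

*For $N=10k$, the value $\epsilon^*=3/10$ is attained at every sample by $p=2$, $h=7k+1$ and the following design: one point at each of $\pm\frac12,\pm\frac32,\dots,\pm(k-\frac12)$, and $4k$ points at each of $\pm(7k-\frac12)$.*

**Proof.** If all covariates are constant, then $X$ is rank deficient and $M^*=0$. Otherwise, restricting $u$ to the intercept and one nonconstant covariate can only increase $\kappa_1$. So assume $p=2$ and $\sum_ig_i>0$.

Put $M:=\lceil3N/10\rceil$, so that $M\le N/3$. If $h>N-M$, then Theorem 2(b) gives the claim. A negative sum of the $h$ smallest $v_n$ stays negative when $h$ is decreased. It therefore suffices to show $\kappa_1\le M$ for $h=N-M$. In this case $q=N-2M$ satisfies $M\le q<2M=N-q$.

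The coefficient of $g_i$ in $F(q)+F(2M)$ is

$$\phi(i)=\begin{cases}-2\min\{i,M\},&i\le q,\\ 2q-i-M,&q<i\le2M,\\ (2q-i)^++N-i,&i>2M.\end{cases}$$

Hence

$$F(q)+F(2M)+\tilde F(q)+\tilde F(2M)=\sum_ie_ig_i,\qquad e_i:=\phi(i)+\phi(N-i)=e_{N-i}.$$

Put $\delta:=N-2q>0$ and note that $q-\delta=2N-6M\ge0$. There are four cases.

- For $1\le i\le M$ with $i<q$, we have $e_i=(i-\delta)^+-i<0$.
- For $M<i<q$, we have $e_i=(i-\delta)^++i-2M<2q-\delta-2M=3N-10M\le0$.
- For $i=q$, we have $e_i=2q-5M<0$.
- For $q<i<2M$, we have $e_i=4q-N-2M=3N-10M\le0$.

By symmetry $e_i<0$ for $i\ge2M$ as well. If $\sum_i e_ig_i<0$, then one of the four terms is negative. Otherwise $g_i=0$ outside $q<i<2M$, and then $F(2M)=-M\sum_ig_i<0$. In both cases Lemma 2 gives $\kappa_1\le M$.

For the stated design take $M=3k-1$, so that $q=4k+2$ and $3k-1\le j\le6k-2$. The gaps are $g_{4k}=g_{6k}=6k$, $g_i=1$ for $4k<i<6k$, and $g_i=0$ otherwise. By symmetry $\tilde F=F$.

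For $j<4k$, the negative sum in $F(j)$ vanishes and $g_{4k}$ has a positive coefficient, so $F(j)>0$. For $4k\le j\le6k-2$,

$$F(j)=6k(j+q-6k)+\sum_{i=1}^{6k-1-j}(q-i)-(3k-1)(j+2k).$$

This is concave in $j$, with $F(4k)=19k-2>0$ and $F(6k-2)=18k-1>0$. Lemma 2 yields $\kappa_0\ge3k=N-h+1$, and Theorem 2(b) gives $M^*=3k$. ■

## 7 Application to gamma regression with dispersion parameter

Now let $\theta=(\beta,\nu)\in\mathbb R^p\times(0,\infty)$ be unknown in (5), and let $X\ne0$ be arbitrary. We have $G(\nu)\to\infty$ as $\nu\to0$, and $G(\nu)=-\frac12\log\nu+O(1)$ as $\nu\to\infty$. As usual in scale estimation, exact fits matter. Put

$$\mathcal E:=\max_\beta\operatorname{card}\{n;\ \log y_n=x_n^\top\beta\}.$$

**Theorem 6.** *Every estimator $WTL_h$ of $(\beta,\nu)$ satisfies, at every sample,*

$$\min\{r,\ N-h+1,\ h-\max\{\mathcal E,\mathcal N(X)\}\}\ \le\ M^*\ \le\ \min\{r,\ N-h+1,\ (h-\mathcal E)^+\}.$$

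*If $\mathcal E\ge\mathcal N(X)$, and in particular for designs in general position, $M^*$ equals the upper bound.*

**Proof.** Let $M\ge0$ be smaller than the lower bound, and put $j:=h-M$. Let $D_{(j)}(\beta)$ be the $j$th smallest of the values $D(\log y_n-x_n^\top\beta)$. This function is continuous. It is positive because $j>\mathcal E$, and it tends to $\infty$ with $\|\beta\|$ because $j>\mathcal N(X)$. Hence $D_{(j)}\ge\delta$ for some $\delta>0$.

With $c:=\max_n|\log y_n|$, inequality (3) and $M<r$ give

$$s_M(\beta,\nu)\ \ge\ \bar w\,(G(\nu)-c)+w_h\,\nu\,D_{(j)}(\beta).$$

The function $\bar wG(\nu)+w_h\delta\nu$ tends to $\infty$ at both ends of $(0,\infty)$. So on a lower level set of $s_M$, first $\nu$ and then $\beta$ is confined to a compact set. Since $V_M<\infty$, Theorem 1(a) gives the lower bound.

The upper bound $N-h+1$ follows from Lemma 1 with $z_k=k$ and the map $\tau$ of Theorem 2(b), extended by leaving $\nu$ fixed.

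With $(h-\mathcal E)^+$ replacements, $h$ observations can be fitted exactly by one $\beta$. At this $\beta$ the criterion is at most $\bar wG(\nu)+O(1)$, which tends to $-\infty$ as $\nu\to\infty$. So no minimizer exists.

Finally, replace $r$ responses by $e^{-L}$ and let $L\to\infty$. Their losses are $-(1-\nu)L+O(1)$ and all other losses are $O(1)$, uniformly on compact sets. Given a compact set $K$, choose $\nu_0\in(0,1)$ with $\nu\ge\nu_0$ on $K$. Then

$$\inf_Ks(\bar y,\cdot)\ge-w_r(1-\nu_0)L-O(1),\qquad s\big(\bar y,(0,\nu_0/2)\big)\le-w_r(1-\nu_0/2)L+O(1).$$

For large $L$, the set $K$ contains no minimizer. Hence $M^*\le r$.

In general position $\mathcal E\ge p>\mathcal N(X)$, which proves the last claim. ■

Thus $TL_h$ has breakdown point at most $1/N$ in this model, whatever the design and the trimming factor. Theorem 6 also provides the remedy, which is to give weight zero to the most likely observations as well. If $\mathcal E\ge\mathcal N(X)$, then $h=\lfloor(N+\mathcal E+1)/2\rfloor$ together with $r\ge h-\mathcal E$ yields the breakdown point $\lfloor(N-\mathcal E+1)/2\rfloor/N$. For known shape, one can instead drop the term $\log z$ from (5), so that Corollary 1(b) applies. This amounts to working with deviances, as in Bianco et al. (2005).

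## References

Awasthi, P., Das, A., Kong, W. and Sen, R. (2022). Trimmed maximum likelihood estimation for robust learning in generalized linear models. arXiv:2206.04777.

Bianco, A. M., García Ben, M. and Yohai, V. J. (2005). Robust estimation for linear regression with asymmetric errors. *Canad. J. Statist.* **33**, 511-528.

Christmann, A. and Rousseeuw, P. J. (2001). Measuring overlap in binary regression. *Comput. Statist. Data Anal.* **37**, 65-75.

Čížek, P. (2008). Robust and efficient adaptive estimation of binary-choice regression models. *J. Amer. Statist. Assoc.* **103**, 687-696.

Davies, P. L. and Gather, U. (2005). Breakdown and groups. *Ann. Statist.* **33**, 977-1035.

Dimova, R. B. and Neykov, N. M. (2004). Generalized d-fullness technique for breakdown point study of the trimmed likelihood estimator with application. In *Theory and Applications of Recent Robust Methods*. Birkhäuser, Basel.

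Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. *J. Amer. Statist. Assoc.* **87**, 143-148.

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* **58**, 1195-1214.

Mizera, I. and Müller, Ch. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.* **27**, 1164-1177.

Müller, Ch. H. (1995). Breakdown points for designed experiments. *J. Statist. Plann. Inference* **45**, 413-427.

Müller, Ch. H. (2013). Upper and lower bounds for breakdown points. In *Robustness and Complex Data Structures*. Springer, Berlin.

Müller, Ch. H. and Neykov, N. (2003). Breakdown points of trimmed likelihood estimators and related estimators in generalized linear models. *J. Statist. Plann. Inference* **116**, 503-519. Statements and theorem numbers are quoted from the manuscript of March 2001.

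Müller, Ch. H. and Schäfer, C. (2010). Designs with high breakdown point in nonlinear models. In *mODa 9 – Advances in Model-Oriented Design and Analysis*. Physica, Heidelberg.

Müller, Ch. H., Szugat, S., Celik, N. and Clarke, B. R. (2015). Influence functions of trimmed likelihood estimators for lifetime experiments. SFB 823 Discussion Paper 13/2015, TU Dortmund.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. International Congress of Mathematicians* **2**, 523-531.

Vandev, D. L. (1993). A note on breakdown point of the least median squares and least trimmed squares. *Statist. Probab. Lett.* **16**, 117-119.

Vandev, D. and Neykov, N. (1998). About regression estimators with high breakdown point. *Statistics* **32**, 111-129.
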